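\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lnorm}[1]{\|#1\|_{L^2}}

\title{A Sharp Analysis of Multi-Batch L-BFGS with Overlapping Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-batch L-BFGS method of Berahas, Nocedal and Tak\'a\v{c} obtains its curvature pairs at no cost from the overlap of consecutive batches. Its convergence proof needs the quasi-Newton matrix to be independent of the current batch, and an actual overlap destroys this independence. We analyze the method under node failures and under reshuffling with forced overlap. For strongly convex problems and sufficiently large batches, we prove linear convergence up to a term proportional to the step length plus a residual that does not depend on it. For batch size $b$, the residual has order $p^2/b^2$ if a fraction $p\le 1/3$ of the nodes fails, and order $o^2/b+1/b^2+1/n$ if $n$ examples are reshuffled with overlap fraction $o$. We give matching lower bounds for all of these terms except $1/n$. We also show that a condition on the batch size is necessary: without one, the method can stall for exponentially many iterations even if all the losses share a minimizer.
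\end{abstract}

\section{Introduction}

Training a model on a large dataset usually means minimizing an average of many losses,
\begin{align}\label{eq:obj}
\min_{w\in\R^d} F(w)=\frac1n\sum_{i=1}^n f_i(w),
\end{align}
while looking at only a batch of them in each iteration. When the batches are large, the L-BFGS method \cite{LN} is an attractive way to exploit curvature. It learns curvature from differences of gradients, and such a difference is informative only if both gradients come from the same data. Berahas, Nocedal and Tak\'a\v{c} \cite{BNT} proposed to take the difference on the data shared by two consecutive batches, where both gradients are already available.

Their main result \cite[Theorem 3.2]{BNT} concerns strongly convex problems, independent batches and a fixed step length $\alpha$. It states that the expected optimality gap decreases linearly to a level of order $\alpha$. It assumes bounded gradients, which is incompatible with strong convexity on $\R^d$ \cite{Nguyen}; Berahas and Tak\'a\v{c} \cite[Theorem 3.3]{BT} replaced this assumption by a growth condition. Related guarantees are known for diminishing step lengths \cite{Byrd,MR}, variance reduction \cite{MNJ,GGR,ZHT}, growing batches \cite{Boll} and interpolating models \cite{Meng}. All of these analyses treat the inverse Hessian approximation $H_k$ as fixed before the current batch is drawn, so that the gradient estimate $g_k$ satisfies
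\begin{align}\label{eq:unbiased}
\E[H_kg_k\mid\text{past}]=H_k\nabla F(w_k).
\end{align}

{\bf Overlapping Samples.} Three ways of generating samples are described in \cite{BNT}. In one of them the curvature sample is not tied to the next batch. Then \eqref{eq:unbiased} holds, but extra gradients must be computed. The other two, distributed computing with faults and reshuffling with forced overlap, are the ones that give free curvature pairs. In both, $H_k$ is computed from data in the current batch, and \eqref{eq:unbiased} fails. With faults it fails even though the batches are independent, and with reshuffling the batches are dependent as well.

It is well known that correlation between a preconditioner and a gradient can bias an update; see \cite{Reddi,AdaShift,Nayak} for adaptive methods and \cite{Tatzel} for mini-batch quadratic models. To our knowledge, the size of this effect has not been determined for L-BFGS, and no earlier convergence proof accounts for it in either of the two settings above.

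{\bf Contributions.} We extend the convergence theorem of \cite{BNT,BT} to both settings, without \eqref{eq:unbiased} and without bounded gradients (Theorem~\ref{thm:main}). The bound contains a residual that does not shrink with $\alpha$, and it requires a sufficiently large batch. For Lipschitz Hessians, a batch size polynomial in the memory and the condition number suffices, with high probability over a finite horizon (Theorem~\ref{thm:poly}). We then show that the residual has the right order in the batch size, the failure fraction and the overlap fraction, up to an additive term $1/n$ under reshuffling (Theorem~\ref{thm:lower}), and that the batch condition cannot be dropped (Theorem~\ref{thm:trap}). In particular, the $O(\alpha)$ neighborhood of \cite[Theorem 3.3]{BT} does not hold when the pairs are computed on the intersection of independent batches.

\section{The Multi-Batch Method and Its Samples}

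For a nonempty set $S\subset\{1,\dots,n\}$ and any family $(z_i)$, we write $z^S=|S|^{-1}\sum_{i\in S}z_i$. Likewise, $F^S=|S|^{-1}\sum_{i\in S}f_i$ and $g_k^S=\nabla F^S(w_k)$.

\subsection{Specification of the Method}

Algorithm~\ref{alg} is the method of \cite{BNT} with a fixed step length. The matrix $H_k$ is obtained from $\gamma I$ by applying the update
\begin{align}\label{eq:bfgs}
H^+=V^\top HV+\rho ss^\top,\qquad \rho=\frac1{y^\top s},\qquad V=I-\rho ys^\top
\end{align}
once for each stored pair $(s,y)$, oldest first. The scaling is $\gamma=s^\top y/y^\top y$, evaluated at the newest pair. While the memory is empty we take $H_k=I/\Lambda$, where $\Lambda$ is the smoothness constant of Section~\ref{sec:conv}.

\begin{algorithm}[h]
\caption{Multi-Batch L-BFGS \cite{BNT}}\label{alg}
{\bf Input:} starting point $w_0$, memory $m\ge1$, step length $\alpha>0$.
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
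\State $w_{k+1}=w_k-\alpha H_kg_k^{S_k}$ \Comment{$S_k$ is the batch}
\State $s_{k+1}=w_{k+1}-w_k$, \quad $y_{k+1}=g_{k+1}^{O_k}-g_k^{O_k}$ \Comment{$O_k$ is the overlap}
\State If $s_{k+1}\ne0$, store $(s_{k+1},y_{k+1})$ and keep only the $m$ newest pairs
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Sample Generation}

We now give probabilistic models for the three schemes of \cite[Section 2.2]{BNT}. Each has a batch size $b$, an overlap size $q$ and a period $T$. Throughout, $n\ge2$.

{\bf Subsampling.} The $S_k$ are independent uniform subsets of size $b$, and $O_k$ is a uniform subset of $S_k$ of size $q$. Here $T=1$. We include this scheme for comparison.

{\bf Faults.} The data are divided equally among $n$ nodes, and $f_i$ is the loss held by node $i$. The set $S_k$ consists of the nodes that respond, and $O_k=S_k\cap S_{k+1}$. We assume that the $S_k$ are independent and identically distributed, that their law is invariant under permutations of the nodes, and that $|S_k|\ge b>n/2$. Thus at most a fraction $p=1-b/n$ of the nodes fails, and $|O_k|\ge q:=2b-n$. Here $T=1$.

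{\bf Reshuffling.} Let $1\le q\le b/2$, $o=q/b$, $u=b-q$ and $n=Tu$ with an integer $T\ge2$. Each pass over the data draws a new uniform permutation and cuts it into $T$ blocks of length $u$, one per iteration. Let $U_k$ be the set of indices in the block of iteration $k$, and let $O_k$ consist of its last $q$ entries. Then $S_k=O_{k-1}\cup U_k$, except that the first batch of each pass is $U_k$ alone. The pair between two passes is not specified in \cite{BNT}. We form it on $O_{k-1}$ as usual, so that no iteration costs more than $b$ gradients.

\section{Convergence Analysis}\label{sec:conv}

In this section we bound the bias of the search direction and derive convergence rates from that bound. All proofs are in Appendix~\ref{app}.

\subsection{Strongly Convex Case}

\textbf{Assumptions A.}
\emph{
\begin{enumerate}[leftmargin=0.6cm,topsep=2pt,itemsep=0pt]
\item Each $f_i$ is twice continuously differentiable.
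\item There are constants $0<\lambda\le\Lambda$ with $\lambda I\preceq\nabla^2f_i(w)\preceq\Lambda I$ for all $i$ and $w$.
\end{enumerate}}

Assumption A.2 is equivalent to Assumption A.2 of \cite{BNT}. Let $w^\star$ minimize $F$, and set
\[
F^\star=F(w^\star),\qquad \kappa=\frac\Lambda\lambda,\qquad \sigma^2=\frac1n\sum_i\|\nabla f_i(w^\star)\|^2,\qquad \sigma_\infty=\max_i\|\nabla f_i(w^\star)\|.
\]
Let $\omega\ge0$ be any number with $\|\nabla^2f_i(w)-\nabla^2F(w)\|\le\omega\lambda$ for all $i$ and $w$. This is not an additional assumption, since $\omega=\kappa-1$ always works.

The current batch affects $H_k$ only through the newest vector $y_k$. Every stored pair has $y$ in the convex set $Y(s)=\{As:\lambda I\preceq A\preceq\Lambda I\}$. We first show that the relative sensitivity of the L-BFGS matrix to its newest vector is bounded independently of the memory and the dimension.

\begin{lemma}\label{lem:sens}
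Fix $s\ne0$ and at most $m-1$ older pairs $(s',y')$ with $s'\neq0$ and $y'\in Y(s')$. For $y\in Y(s)$, let $H(y)$ be the L-BFGS matrix with newest pair $(s,y)$. Then $\mu_1I\preceq H(y)\preceq\mu_2I$, where
\begin{align}\label{eq:mu}
\mu_1=\frac1{(m+1)\Lambda},\qquad \mu_2=\frac{1+\kappa+\dots+\kappa^m}{\lambda}.
\end{align}
Moreover, the derivative $\dot H$ of $H$ at $y$ in any direction $\dot y$ satisfies
\begin{align}\label{eq:sens}
\|\dot H\|\le 3\,\|H(y)\|\,\frac{\|\dot y\|}{\lambda\|s\|}.
\end{align}
\end{lemma}

The eigenvalue bounds are those of \cite[Lemma 4]{ZHT}; see also \cite{GGR}. Inequality \eqref{eq:sens} is what allows us to measure the failure of \eqref{eq:unbiased}. To each scheme we assign a variance factor $v$ and a bias factor $\beta$:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Subsampling & Faults & Reshuffling\\
\midrule
$v$ & $1/b$ & $2p/b$ & $2/b$\\[4pt]
$\beta$ & $0$ & $\dfrac{34\,\omega p}{\sqrt{bq}}$ & $o\sqrt{\dfrac2b}+\dfrac{12\,\omega}b+\dfrac2{\sqrt n}$\\
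\bottomrule
\end{tabular}
\end{center}

Let $\E_k$ denote expectation conditional on the history $\cF_k$, defined as follows. For subsampling, $\cF_k$ is generated by $S_l,O_l$ with $l<k$. For faults, it is generated by $S_0,\dots,S_{k-1}$. For reshuffling, it is generated by the sets $U_0,\dots,U_{k-1}$ and $O_0,\dots,O_{k-2}$, together with $O_{k-1}$ if iteration $k$ starts a pass. In all cases $\cF_k$ determines $w_0,\dots,w_k$ and every pair before $(s_k,y_k)$.

\begin{lemma}\label{lem:bias}
Suppose that Assumptions A hold, and let $a$ be a multiple of $T$. Put $\xi_i=\nabla f_i(w_a)-\nabla F(w_a)$, $\bar\sigma^2=\frac1n\sum_i\|\xi_i\|^2$ and $\Lnorm{X}=(\E_a\|X\|^2)^{1/2}$. Then
\[
\max_{a\le k<a+T}\Lnorm{\xi^{S_k}}\le\sqrt v\,\bar\sigma,\qquad
\frac1T\sum_{k=a}^{a+T-1}\Lnorm{\E_k[H_k\xi^{S_k}]}\le\mu_2\beta\bar\sigma .
\]
\end{lemma}

With this estimate in place of \eqref{eq:unbiased}, we obtain our main convergence result.

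\begin{theorem}\label{thm:main}
Suppose that Assumptions A hold, and let $\{w_k\}$ be generated by Algorithm~\ref{alg} under any of the three schemes. Assume that
\begin{align}\label{eq:cond}
\omega\beta\le\frac{\mu_1}{4\mu_2},\qquad \alpha T\le\frac{\mu_1}{100\,(1+v\omega^2)\,\mu_2^2\Lambda}.
\end{align}
Then, with $\tau=\alpha T\mu_1\lambda/2$, for all $j\ge0$,
\begin{align}\label{eq:main}
\E[F(w_{jT})-F^\star]\le(1-\tau)^j[F(w_0)-F^\star]+\cN,\qquad
\cN=\frac{12\,\alpha\mu_2^2\Lambda\,v\sigma^2}{\mu_1\lambda}+\frac{3\mu_2^2}{\mu_1^2}\,\frac{\beta^2\sigma^2}{\lambda}.
\end{align}
\end{theorem}

For subsampling, $\beta=0$ and the theorem has the same form as the known result \cite{BT}. For the other two schemes, the first inequality in \eqref{eq:cond} is a lower bound on the batch size, and $\cN$ contains a residual that is independent of $\alpha$. Its order is given by
\begin{align}\label{eq:orders}
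\beta^2\asymp\frac{\omega^2p^2}{b^2}\quad(\text{faults, }p\le\tfrac13),\qquad
\beta^2\asymp\frac{o^2}b+\frac{\omega^2}{b^2}+\frac1n\quad(\text{reshuffling}).
\end{align}
Treating the batch error as an arbitrary perturbation would give only $\beta^2=v$, which has order $1/b$. Under faults, \eqref{eq:orders} gains a full factor of $b$. Under reshuffling, it shows that a large overlap has a price: with $o$ fixed the first term has order $1/b$, whereas with $q\le\sqrt b$ it is at most $1/b^2$. If $\sigma=0$, the convergence is linear to the solution itself.

The proof also shows how to reduce the residual without extra gradients, by decorrelating the matrix from the gradient in the spirit of \cite{AdaShift,Nayak}. Under faults, if each pair enters the memory one iteration late, Theorem~\ref{thm:main} holds with $\beta=0$. Under reshuffling, if the step uses $g_k^{U_k}$ in place of $g_k^{S_k}$, it holds with $\beta=2/\sqrt n$.

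\subsection{Lipschitz Hessian Case}

With the constants \eqref{eq:mu}, the batch size demanded by \eqref{eq:cond} grows exponentially with $m$. One more derivative bound makes this requirement polynomial.

\noindent\textbf{Assumptions B.}
\emph{
\begin{enumerate}[leftmargin=0.6cm,topsep=2pt,itemsep=0pt]
\item Assumptions A hold.
\item Each $\nabla^2f_i$ is $M$-Lipschitz in the operator norm.
\end{enumerate}}

These assumptions cover the regularized logistic regression problems tested in \cite{BNT}.

\begin{theorem}\label{thm:poly}
Suppose that Assumptions B hold, and consider Algorithm~\ref{alg} under faults or reshuffling. Replace \eqref{eq:mu} by
\[
\mu_1=\frac1{5\kappa\Lambda},\qquad\mu_2=\frac{6\kappa}\lambda,
\]
assume \eqref{eq:cond} for these values, and define $\tau$ and $\cN$ with them. Given an integer $J\ge1$ and $\delta\in(0,1)$, let
\[
R=\max\bigg\{\frac{\sigma_\infty}\Lambda,\ 2\sqrt{\frac{F(w_0)-F^\star+J\tau\cN}{\lambda\delta}}\bigg\},
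\]
and assume that
\begin{align}\label{eq:cond2}
q\ge64\,m\,\omega^2\ln(4dJT/\delta),\qquad 24\,\alpha T\,m\kappa\mu_2MR\le1 .
\end{align}
Then there is an event $\mathcal G$ of probability at least $1-\delta$ such that, for $0\le j\le J$,
\[
\E\big[\mathbf 1_{\mathcal G}\,(F(w_{jT})-F^\star)\big]\le(1-\tau)^j[F(w_0)-F^\star]+\cN .
\]
\end{theorem}

The batch condition now reads $\omega\beta\le1/(120\kappa^3)$, and the memory enters only through \eqref{eq:cond2}. The proof combines Theorem~\ref{thm:main} with a bounded deterioration argument \cite{BDM}, carried out relative to the local Hessian as in \cite{RN}.

\section{Lower Bounds}

In this section we show that both the residual and the need for large batches are properties of the method. For faults, we take each $S_k$ to be a uniform subset of size exactly $b<n$.

We first study the error that remains for arbitrarily short steps,
\[
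\cE=\liminf_{\alpha\downarrow0}\ \limsup_{j\to\infty}\ \E[F(w_{jT})-F^\star].
\]
To exclude accidental zero steps, we draw $w_0$ uniformly from the unit ball, independently of the samples. Under its batch condition, Theorem~\ref{thm:main} gives $\cE\le3(\mu_2/\mu_1)^2\beta^2\sigma^2/\lambda$.

\begin{theorem}\label{thm:lower}
There are an absolute constant $c>0$, and constants $c_m>0$ and $C_m\ge4$ depending only on $m$, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm,topsep=2pt,itemsep=2pt]
\item Consider faults, or reshuffling with $T\ge4$. For every $\omega\in(0,\frac12]$ there is a quadratic problem on $\R$ with this $\omega$, with $\kappa\le2$ and with $\sigma>0$, such that
\[
\cE\ge c\,\frac{\omega^2p^2}{b^2}\,\frac{\sigma^2}\lambda\quad(\text{faults}),\qquad
\cE\ge c\,\frac{\omega^2}{b^2}\,\frac{\sigma^2}\lambda\quad(\text{reshuffling}).
\]
\item Consider reshuffling with $n\ge C_mb/o^2$. There is a quadratic problem on $\R^2$ with $\omega=0$, $\kappa\le2$ and $\sigma>0$, such that
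\[
\cE\ge c_m\,\frac{o^2}b\,\frac{\sigma^2}\lambda .
\]
\end{enumerate}
\end{theorem}

Fix $m$, and consider the problems with $\kappa\le2$ and a given $\omega\le\frac12$. Under the batch condition, the worst value of $\lambda\cE/\sigma^2$ over this class therefore has order exactly $\beta^2$, both for faults with $p\le\frac13$ and for reshuffling with $n\ge C_mb/o^2$. For smaller $n$ we have $o^2/b\le C_m/n$, so the two bounds still agree up to constant factors and an additive $O(1/n)$.

Part (a) comes from the classical bias of a ratio estimator \cite{Cochran}. In part (b) all the Hessians are equal, so every curvature pair is exact. There the bias arises because the overlap helped to choose the direction of the previous step. The construction uses rare examples with large gradients, a device borrowed from the counterexamples for Adam in \cite{Reddi}.

Our last result shows that no batch size short of the full dataset is safe for all problems.

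\begin{theorem}\label{thm:trap}
Consider faults or reshuffling, with any $b<n$ and any $m$. There are functions $f_1,\dots,f_n$ on $\R^2$ that satisfy Assumptions A with $\sigma=0$, a point $w_0$ and a constant $c>0$ such that, for all sufficiently small $\alpha$,
\[
\mathbb P\big(\|w_k-w^\star\|\ge1\ \text{ for all }k\le e^{c/\alpha}\big)\ge1-e^{-c/\alpha}.
\]
\end{theorem}

Since $\cN=0$ for this problem, \eqref{eq:main} is false without the first condition in \eqref{eq:cond}. The problem also satisfies $\|\nabla F^S(w)\|\le\kappa\|\nabla F(w)\|$ for all $S$ and $w$. Under faults it thus meets the hypotheses of \cite[Theorem 3.3]{BT} with zero additive noise, and that theorem would predict linear convergence to $w^\star$ with a factor $1-\Omega(\alpha)$. The argument of \cite{BNT,BT} is sound for subsampling, but it does not carry over to $O_k=S_k\cap S_{k+1}$.

\section{Conclusion}

We have proved convergence of multi-batch L-BFGS under the two sampling schemes that give it free curvature pairs. Reusing the overlap leaves a residual error, whose order we determined, and it requires batches that are large relative to the conditioning of the problem. Some questions remain open. We do not know whether the term $1/n$ under reshuffling is attained, and we do not claim that the dependence on $\kappa$ and $m$, or the factor $T$ in the step length condition, is optimal. The nonconvex case needs a further idea, because skipping updates makes $H_k$ a discontinuous function of $y_k$.

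\appendix

\section{Proofs and Technical Results}\label{app}

\subsection{Preliminaries}

If $O$ is a uniform subset of size $t$ of a set $P$ of size $N$, then $\E z^O=z^P$ and
\begin{align}\label{eq:sample}
\E\|z^O-z^P\|^2=\frac{N-t}{t(N-1)}\cdot\frac1N\sum_{i\in P}\|z_i-z^P\|^2 ;
\end{align}
see \cite{Cochran}. The first factor is at most $1/t$, and is read as zero if $t=N$. The second is at most $\frac1N\sum_{i\in P}\|z_i\|^2$.

We write $h=\alpha T$. Suppose that $\|H_k\|\le\mu$ for all $k$ and that $h\mu\Lambda\le\frac12$. On every sample path, the number $\Delta=\max_{a\le k\le a+T}\|w_k-w_a\|$ satisfies $\Delta\le h\mu(\Lambda\|w_a-w^\star\|+\sigma_\infty+\Lambda\Delta)$. Hence
\begin{align}\label{eq:path}
\|w_k-w_a\|\le2h\mu\,(\Lambda\|w_a-w^\star\|+\sigma_\infty),\qquad a\le k\le a+T .
\end{align}

Finally, in terms of $B=H^{-1}$, the update \eqref{eq:bfgs} is $B^+=B-Bss^\top B/(s^\top Bs)+\rho yy^\top$. Equivalently,
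\begin{align}\label{eq:B}
x^\top B^+x=\min_{t\in\R}\,(x-ts)^\top B(x-ts)+\rho\,(y^\top x)^2 .
\end{align}

\subsection{Proof of Lemma \ref{lem:sens} (Sensitivity)}

For $y\in Y(s)$ we have $\rho\|s\|^2\le1/\lambda$ and $\lambda\le\rho\|y\|^2\le\Lambda$. Thus $\gamma\in[1/\Lambda,1/\lambda]$, and the oblique projection $V$ satisfies $\|V\|^2\le\rho^2\|s\|^2\|y\|^2\le\kappa$. Each update therefore gives $\|H^+\|\le\kappa\|H\|+1/\lambda$ and $\|B^+\|\le\|B\|+\Lambda$. This proves the eigenvalue bounds.

Multiplying a pair by a nonzero scalar does not change $H$, so we may assume $\|s\|=1$. The update is affine in $H$. The older pairs therefore turn $\gamma I$ into $\gamma P+Q$, where $P,Q\succeq0$ do not depend on $y$. Hence
\[
H(y)=K+\rho ss^\top,\qquad K=V^\top(\gamma P+Q)V .
\]
Differentiation gives
\[
\frac{\dot\rho}\rho=-\rho s^\top\dot y,\qquad \dot V=-\rho V\dot ys^\top,\qquad
\frac{\dot\gamma}\gamma=\Big(\rho s-\frac{2y}{\|y\|^2}\Big)^{\!\top}\dot y .
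\]
The vector in parentheses has squared norm $\rho^2-4/\|y\|^2+4/\|y\|^2=\rho^2$. So $|\dot\gamma/\gamma|$ and $|\dot\rho/\rho|$ are both at most $\rho\|\dot y\|$. Now
\[
\dot H=-\rho\,(K\dot ys^\top+s\dot y^\top K)+\Big[\frac{\dot\gamma}\gamma\,\gamma V^\top PV+\frac{\dot\rho}\rho\,\rho ss^\top\Big].
\]
Since $0\preceq K\preceq H$, the first term has norm at most $2\rho\|\dot y\|\|H\|$. The term in brackets lies between $-\rho\|\dot y\|H$ and $\rho\|\dot y\|H$. As $\rho\le1/\lambda$, we obtain \eqref{eq:sens}. \qed

\subsection{Proof of Lemma \ref{lem:bias} (Bias of the Direction)}

This proof and the next use only the following property of the matrices.
\begin{itemize}[leftmargin=1cm]
\item[(P)] If $k=0$ or $s_k=0$, then $H_k$ is $\cF_k$-measurable. Otherwise $H_k=\Phi_k(y_k)$, where the map $\Phi_k$ is determined by $\cF_k$ and is Lipschitz on $Y(s_k)$ with constant $12\mu_2/(\lambda\|s_k\|)$. In all cases $\mu_1I\preceq H_k\preceq\mu_2I$.
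\end{itemize}
Lemma~\ref{lem:sens} gives (P) with 3 in place of 12. The larger constant is needed in Section~\ref{app:poly}.

Given $\cF_a$ and its own size, each $S_k$ with $a\le k<a+T$ is a uniform subset of $\{1,\dots,n\}$. The first claim thus follows from \eqref{eq:sample}, using $u\ge b/2$ for reshuffling and $(n-b)/(n-1)\le2p$ for faults.

Under subsampling, and at the first iteration of a pass under reshuffling, $H_k$ is $\cF_k$-measurable and $\E_k\xi^{S_k}=0$. Then $\E_k[H_k\xi^{S_k}]=0$. The same holds under faults for $k=0$.

In the remaining cases let $O=O_{k-1}$. Let $P=S_{k-1}$ for faults and $P=U_{k-1}$ for reshuffling. Given $\cF_k$ and $|O|$, the set $O$ is a uniform subset of $P$. Put $\bar y=g_k^P-g_{k-1}^P\in Y(s_k)$ and $\bar H=\Phi_k(\bar y)$, or $\bar H=H_k$ if $s_k=0$. The matrix $\bar H$ is $\cF_k$-measurable. We have $y_k-\bar y=z^O-z^P$, where
\[
z_i=\nabla(f_i-F)(w_k)-\nabla(f_i-F)(w_{k-1}),\qquad\|z_i\|\le\omega\lambda\|s_k\| .
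\]
By (P) and \eqref{eq:sample},
\begin{align}\label{eq:Hvar}
\E_k\|H_k-\bar H\|^2\le(12\mu_2\omega)^2\ \E_k\Big[\frac{|P|-|O|}{|O|\,(|P|-1)}\Big].
\end{align}

\emph{Faults.} Here $|P|-|O|\le pn\le2pb$, $|O|\ge q$ and $|P|-1\ge b/2$. The last factor in \eqref{eq:Hvar} is thus at most $4p/q$. Since $k=a$ and $\E_k\xi^{S_k}=0$, the Cauchy--Schwarz inequality gives
\[
\|\E_k[H_k\xi^{S_k}]\|=\|\E_k[(H_k-\bar H)\xi^{S_k}]\|\le12\mu_2\omega\sqrt{\frac{4p}q}\sqrt{\frac{2p}b}\,\bar\sigma\le\mu_2\beta\bar\sigma .
\]

\emph{Reshuffling.} Let $k=a+l$ with $1\le l<T$. Let $Z_k$ be the complement of $U_a\cup\dots\cup U_{k-1}$; it has $(T-l)u$ elements. Given $\cF_k$, the sets $O$ and $U_k$ are independent uniform subsets of $P$ and $Z_k$, and $H_k$ is a function of $O$. As $\xi^{S_k}=o\,\xi^O+(1-o)\xi^{U_k}$, we get
\begin{align}\label{eq:split}
\E_k[H_k\xi^{S_k}]=o\,\E_k[H_k]\,\xi^P+o\,\E_k[(H_k-\bar H)(\xi^O-\xi^P)]+(1-o)\,\E_k[H_k]\,\xi^{Z_k}.
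\end{align}
Given $\cF_a$, both $P$ and $Z_k$ are uniform subsets. So the first term has $L^2$ norm at most $o\mu_2\bar\sigma/\sqrt u\le o\mu_2\bar\sigma\sqrt{2/b}$.

By \eqref{eq:Hvar}, \eqref{eq:sample} and Cauchy--Schwarz, the second term has norm at most
\[
o\cdot\frac{12\mu_2\omega}{\sqrt q}\cdot\frac1{\sqrt q}\Big(\frac1u\sum_{i\in P}\|\xi_i\|^2\Big)^{1/2}.
\]
Since $o/q=1/b$, its $L^2$ norm is at most $12\mu_2\omega\bar\sigma/b$.

For the third term,
\begin{align}\label{eq:rest}
\frac1T\sum_{l=1}^{T-1}\Lnorm{\xi^{Z_{a+l}}}\le\frac1T\sum_{l=1}^{T-1}\frac{\bar\sigma}{\sqrt{(T-l)u}}\le\frac{2\bar\sigma}{\sqrt n}.
\end{align}
Adding the three bounds proves the lemma. \qed

The two variants mentioned after Theorem~\ref{thm:main} are covered by the same argument. With delayed pairs under faults, $H_k$ is $\cF_k$-measurable. With $g_k^{U_k}$ under reshuffling, the right side of \eqref{eq:split} reduces to $\E_k[H_k]\xi^{Z_k}$.

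\subsection{Proof of Theorem \ref{thm:main} (Strongly Convex Case)}

As is usual for reshuffling \cite{MKR}, we compare all the iterates of a period with its first one. Fix $a=jT$, and set $G=\nabla F(w_a)$ and $\Gamma=\|G\|$. The map $\nabla(f_i-F)$ is $\omega\lambda$-Lipschitz, and $\lambda\|w_a-w^\star\|\le\Gamma$. Therefore
\begin{align}\label{eq:sigbar}
\bar\sigma\le\sigma+\omega\Gamma .
\end{align}
For $a\le k<a+T$, write $g_k^{S_k}=G+\xi^{S_k}+r_k$, where $\|r_k\|\le\Lambda\|w_k-w_a\|$. Let $D=\max_{a\le k\le a+T}\Lnorm{w_k-w_a}$, which is finite.

The vectors $H_k\xi^{S_k}-\E_k[H_k\xi^{S_k}]$ are martingale differences, each of $L^2$ norm at most $\mu_2\sqrt v\,\bar\sigma$. Their partial sums thus have $L^2$ norm at most $\mu_2\sqrt{Tv}\,\bar\sigma$. With Lemma~\ref{lem:bias}, this yields
\[
D\le h\mu_2\big(\Gamma+\beta\bar\sigma+\sqrt{v/T}\,\bar\sigma+\Lambda D\big).
\]
By \eqref{eq:cond} we have $h\mu_2\Lambda\le1/100$, so
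\begin{align}\label{eq:D}
D\le2h\mu_2\big(\Gamma+\beta\bar\sigma+\sqrt{v/T}\,\bar\sigma\big).
\end{align}
Smoothness of $F$, the bound $H_k\succeq\mu_1I$ and Lemma~\ref{lem:bias} give
\begin{align}
\E_a[F(w_{a+T})]-F(w_a)&\le-h\mu_1\Gamma^2+h\mu_2\beta\bar\sigma\Gamma+h\mu_2\Lambda\Gamma D+\tfrac\Lambda2D^2\nonumber\\
&\le-h\mu_1\Gamma^2+h\mu_2\beta\bar\sigma\Gamma+\tfrac\Lambda2(D+h\mu_2\Gamma)^2.\label{eq:descent}
\end{align}
For the middle term, \eqref{eq:sigbar}, the first condition in \eqref{eq:cond} and Young's inequality give
\[
h\mu_2\beta\bar\sigma\Gamma\le\tfrac14h\mu_1\Gamma^2+h\mu_2\beta\sigma\Gamma\le\tfrac12h\mu_1\Gamma^2+\frac{h\mu_2^2\beta^2\sigma^2}{\mu_1}.
\]
For the last term, \eqref{eq:sigbar}, \eqref{eq:D} and $\omega\beta\le\frac14$ give
\[
D+h\mu_2\Gamma\le h\mu_2\big[(\tfrac72+2\sqrt v\,\omega)\Gamma+2\beta\sigma+2\sqrt{v/T}\,\sigma\big].
\]
We square this, using $(x+y+z)^2\le3(x^2+y^2+z^2)$ and $(\frac72+2\sqrt v\,\omega)^2\le\frac{65}4(1+v\omega^2)$. The second condition in \eqref{eq:cond}, which also implies $h\Lambda\le1/(100\mu_1)$, then gives
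\begin{align*}
\tfrac\Lambda2(D+h\mu_2\Gamma)^2&\le\Lambda h^2\mu_2^2\big[25(1+v\omega^2)\Gamma^2+6\beta^2\sigma^2+6v\sigma^2/T\big]\\
&\le\tfrac14h\mu_1\Gamma^2+\frac{h\mu_2^2\beta^2\sigma^2}{2\mu_1}+6h\alpha\Lambda\mu_2^2v\sigma^2 .
\end{align*}
The right side of \eqref{eq:descent} is therefore at most $-\frac14h\mu_1\Gamma^2+\tau\cN$. Let $\phi_j=F(w_{jT})-F^\star$. Strong convexity gives $\Gamma^2\ge2\lambda\phi_j$, and so
\begin{align}\label{eq:rec}
\E_{jT}[\phi_{j+1}]\le(1-\tau)\phi_j+\tau\cN .
\end{align}
Since $0<\tau<1$, taking expectations and iterating proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:poly} (Lipschitz Hessian Case)}\label{app:poly}

We start with a deterministic estimate for pairs that are nearly consistent with a slowly varying Hessian.

\begin{lemma}\label{lem:window}
Let $H$ be the L-BFGS matrix of the pairs $(s_i,\hat A_is_i)$, $1\le i\le l$, where $l\le m$. Suppose that the symmetric matrices $\hat A_i$ and $A_i$ have eigenvalues in $[\lambda,\Lambda]$, and that
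\[
\|\hat A_i-A_i\|\le\frac\lambda{2\sqrt m},\qquad\|A_{i+1}-A_i\|\le\frac\lambda{8m}.
\]
Then $(5\kappa\Lambda)^{-1}I\preceq H\preceq(5\kappa/\lambda)I$.
\end{lemma}

\begin{proof}
Call a matrix $c$-close to $A^{-1}$ if it lies between $c^{-1}A^{-1}$ and $cA^{-1}$. The initial matrix $\gamma I$ is $2\kappa$-close to $A_1^{-1}$.

Suppose that the matrix before update $i$ is $c$-close to $A_i^{-1}$, with $c\ge2\kappa$. The update is invariant under linear changes of variables, so we may take $A_i=I$ and $\|s\|=1$. Then $\|y-s\|\le1/(2\sqrt m)$ and $\eta:=s^\top y\in[1/\kappa,\kappa]$. Write $y=\eta(s+e)$ with $e\perp s$. The number $t=\|e\|$ is the tangent of the angle between $s$ and $y$, so $t^2\le1/(4m-1)\le1/(3m)$.

For $x=x_1s+x_\perp$ with $x_\perp\perp s$, we have $Vx=x_\perp-x_1e$. From \eqref{eq:bfgs} and \eqref{eq:B},
\begin{align*}
x^\top H^+x&\le c\big[(1+2t^2)\|x_\perp\|^2+(\tfrac12+t^2)x_1^2\big]+x_1^2/\eta\le c(1+2t^2)\|x\|^2,\\
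x^\top B^+x&\le c\|x_\perp\|^2+2\eta x_1^2+2\eta t^2\|x_\perp\|^2\le c(1+t^2)\|x\|^2 .
\end{align*}
An update thus multiplies $c$ by at most $1+2/(3m)$. Replacing $A_i$ by $A_{i+1}$ multiplies it by at most $1+1/(8m)$. At the end, $c\le2\kappa\exp(\frac23+\frac18)<5\kappa$.
\end{proof}

\emph{An auxiliary iteration.} Let $\bar\mu=5\kappa/\lambda$. For $H\succ0$, define
\[
\tilde H=\min\{1,\bar\mu/\|H\|\}\,H,\qquad \Pi(H)=\tilde H+\max\{0,\mu_1-\lambda_{\min}(\tilde H)\}\,I .
\]
Then $\mu_1I\preceq\Pi(H)\preceq\mu_2I$, and $\Pi(H)=H$ whenever $\mu_1I\preceq H\preceq\bar\mu I$. Run Algorithm~\ref{alg} on the same samples, with $\Pi(H_k)$ in place of $H_k$ in the step.

Along a segment in $Y(s)$, inequality \eqref{eq:sens} shows that the derivative of $\tilde H$ has norm at most
\[
2\min\{1,\bar\mu/\|H\|\}\,\|\dot H\|\le\frac{6\bar\mu\|\dot y\|}{\lambda\|s\|}
\]
almost everywhere. Since $\lambda_{\min}$ is 1-Lipschitz, passing to $\Pi(H)$ at most doubles this bound. The auxiliary iteration therefore has property (P), and it satisfies \eqref{eq:rec}. It remains to show that it agrees with Algorithm~\ref{alg} up to iteration $JT$, with probability at least $1-\delta$. In the rest of the proof, $w_k$ denotes the auxiliary iterate.

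\emph{Short steps.} By \eqref{eq:rec}, the sequence $\phi_j+(J-j)\tau\cN$, $0\le j\le J$, is a nonnegative supermartingale. By the maximal inequality and the choice of $R$, with probability at least $1-\delta/2$ we have $\phi_j\le\lambda R^2/2$ for all $j\le J$. On this event $\|w_{jT}-w^\star\|\le R$, and \eqref{eq:path} gives $\|w_k-w^\star\|\le2R$ for all $k\le JT$. Each step then has length at most $\bar s=3\alpha\mu_2\Lambda R$. By \eqref{eq:cond2}, $MT\bar s\le\lambda/(8m)$.

\emph{Accurate Hessians.} We use the following case of \cite[Theorem 1]{GN}. If $X_1,\dots,X_n$ are symmetric $d\times d$ matrices with sum zero and norms at most $\nu$, and $O$ is a uniform subset of size $t$, then
\[
\mathbb P(\|X^O\|>\epsilon)\le2d\exp\big(-t\epsilon^2/(4\nu^2)\big).
\]
For $k<JT$, let $a=T\lfloor k/T\rfloor$. Given $\cF_a$ and its size, $O_k$ is a uniform subset with at least $q$ elements. By \eqref{eq:cond2} and a union bound, with probability at least $1-\delta/2$,
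\[
\|\nabla^2F^{O_k}(w_a)-\nabla^2F(w_a)\|\le\frac\lambda{4\sqrt m}\qquad\text{for all }k<JT .
\]

\emph{Conclusion.} Let $\mathcal G$ be the intersection of these two events. To the pair produced at iteration $k$ we assign
\[
\hat A=\int_0^1\nabla^2F^{O_k}(w_k+ts_{k+1})\,dt,\qquad A=\nabla^2F(w_k).
\]
On $\mathcal G$ we have $\|\hat A-A\|\le\lambda/(4\sqrt m)+2MT\bar s\le\lambda/(2\sqrt m)$. Only zero steps are skipped, so the matrices $A$ of consecutive stored pairs differ by at most $M\bar s\le\lambda/(8m)$. Lemma~\ref{lem:window} now gives $\Pi(H_k)=H_k$ for all $k<JT$; this is also true when the memory is empty. By induction on $k$, the two iterations agree on $\mathcal G$. Since $\phi_j\ge0$, the theorem follows from \eqref{eq:rec}. \qed

\subsection{Proof of Theorem \ref{thm:lower} (Size of the Residual)}

We include $w_0$ in $\cF_0$, and denote the coordinate vectors by $e_1,e_2$. The next lemma turns a drift at the minimizer into a lower bound on $\cE$.

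\begin{lemma}\label{lem:drift}
Suppose that Assumptions A hold, $w^\star=0$ and $\|H_k\|\le\mu$. Suppose that there are $\theta>0$ and $C\ge0$ such that, for all small $\alpha$ and all positive multiples $a$ of $T$,
\begin{align}\label{eq:drift}
\frac1T\sum_{k=a}^{a+T-1}\E\big[e_1^\top H_k\nabla F^{S_k}(0)\big]\ge\theta-C\,\E\|w_a\| .
\end{align}
Then $\cE\ge\frac\lambda2\,\theta^2/(C+2\mu\Lambda)^2$.
\end{lemma}

\begin{proof}
For small $\alpha$, \eqref{eq:path} gives $\|w_k\|\le2\|w_a\|+2h\mu\sigma_\infty$ throughout the period. Hence
\[
h^{-1}\E[e_1^\top(w_a-w_{a+T})]\ge\theta-(C+2\mu\Lambda)\E\|w_a\|-2h\mu^2\Lambda\sigma_\infty .
\]
Let $r=\limsup_j\E\|w_{jT}\|$. If $r<\infty$, the averages of the left side over successive periods telescope and tend to zero. So in every case $(C+2\mu\Lambda)r\ge\theta-2h\mu^2\Lambda\sigma_\infty$. Now use $\E[F(w)-F^\star]\ge\frac\lambda2(\E\|w\|)^2$ and let $\alpha\downarrow0$.
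\end{proof}

We also need the correlation between a batch and its overlap. Let $z_1,\dots,z_n$ be real numbers with sum zero. Let $k\ge1$, and under reshuffling assume that $k$ does not start a pass. Then $O=O_{k-1}$ is contained in $S_k$, $|S_k|=b<n$, and the joint law of the two sets is invariant under permutations. Writing $t=|O|$, we see that given $O$, the set $S_k\setminus O$ is a uniform subset of size $b-t$ of the complement of $O$. Together with \eqref{eq:sample}, this gives
\begin{align}\label{eq:corr}
\E[z^{S_k}\mid O]=\frac{t(n-b)}{b(n-t)}\,z^O,\qquad
\E[z^{S_k}z^O]=\theta_0:=\frac{n-b}{b(n-1)}\cdot\frac1n\sum_iz_i^2 .
\end{align}
If $k$ starts a pass, then $S_k$ is independent of $O_{k-1}$ and $\E z^{S_k}=0$.

\medskip
{\bf Part (a).} Choose $z_i\in\{-1,0,1\}$ with sum zero and at most one zero entry. Put
\[
f_i(w)=\tfrac12(1+\epsilon z_i)w^2-z_iw,\qquad\epsilon=\frac\omega{1+\omega}\le\frac13 .
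\]
Then $w^\star=0$, $\lambda=1-\epsilon$, $\Lambda=1+\epsilon$, $\epsilon=\omega\lambda$ and $\frac23\le\sigma^2\le1$.

In one dimension the update returns $s/y$, so $H_k=1/(1+\epsilon z^{O_{k-1}})$ whenever $s_k\neq0$. Let $\alpha<\frac12$. For a fixed sequence of samples, and until the first zero step, $w_k$ is an affine function of $w_0$ with nonzero slope. A zero step at iteration $k$ therefore occurs for only finitely many $w_0$, and almost surely there is none.

When \eqref{eq:corr} applies, we use $-z/(1+\epsilon z)=-z+\epsilon z^2/(1+\epsilon z)$ and $\E[z^O\mid t]=0$ to get
\[
\E[H_k\nabla F^{S_k}(0)]=\epsilon\,\E\Big[\frac{t(n-b)}{b(n-t)}\,\frac{(z^O)^2}{1+\epsilon z^O}\Big]\ge\frac{\epsilon\,\theta_0}{1+\epsilon}.
\]
At the start of a pass under reshuffling, the expectation is zero. In both schemes, \eqref{eq:drift} thus holds with $C=0$ and $\theta=\epsilon\theta_0/2$. Under faults, $\theta_0\ge p\sigma^2/b$. Under reshuffling with $T\ge4$, we have $b\le n/2$ and $\theta_0\ge\sigma^2/(2b)$. Lemma~\ref{lem:drift} with $\mu=1/\lambda$ proves (a).

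\medskip
{\bf Part (b).} Here the constants in $O(\cdot)$ depend only on $m$. We first choose $\epsilon\in(0,\frac14]$ small in terms of $m$, and then $C_m$ large in terms of $\epsilon$ and $m$.

\emph{The problem.} Let $n_1=\lfloor\epsilon^2n/(2b)\rfloor\ge1$ and $L=n/(2n_1)$, so that $\epsilon^{-2}\le L/b\le2\epsilon^{-2}$. Set $\zeta_i=e_1+\frac12e_2$ for $n_1$ indices and $\zeta_i=e_1-\frac12e_2$ for another $n_1$ indices. We call these indices \emph{rare}; they form a fraction $1/L$ of the data. For all other indices set $\zeta_i=0$. Define
\[
A=\operatorname{diag}(1,1+\epsilon),\qquad\xi_i=L\zeta_i-e_1,\qquad f_i(w)=\tfrac12w^\top Aw+\xi_i^\top A^{1/2}w .
\]
Then $\sum_i\xi_i=0$, $w^\star=0$, $\omega=0$, $\lambda=1$ and $\Lambda=1+\epsilon$. Also $\frac1n\sum_i\|\xi_i\|^2=\frac54L-1$. Both this number and $\sigma^2$ are at most $4b/\epsilon^2$.

\emph{The matrices.} Put $x_k=A^{1/2}w_k$ and $W_k=A^{1/2}H_kA^{1/2}-I$. The iteration becomes
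\[
x_{k+1}=x_k-\alpha(I+W_k)(x_k+\xi^{S_k}).
\]
In these coordinates every pair has $y=s$. An update therefore maps $W$ to $\nu\nu^\top W\nu\nu^\top$, where $\nu$ is a unit normal to the step. Suppose that the stored steps have unit directions $\hat s_1,\dots,\hat s_l$, oldest first, with unit normals $\nu_1,\dots,\nu_l$. The initial value of $W$ is $\gamma A-I$, with $\gamma=1/(\hat s_l^\top A\hat s_l)$. Hence
\begin{align}\label{eq:W}
W_k=\bigg(\frac{1+\epsilon(e_2^\top\nu_1)^2}{1+\epsilon(e_2^\top\hat s_l)^2}-1\bigg)\prod_{i=1}^{l-1}(\nu_i^\top\nu_{i+1})^2\ \nu_l\nu_l^\top .
\end{align}
In particular $\|W_k\|\le\epsilon$, and this also holds when the memory is empty. Since $y_k=As_k$ in the original coordinates, $W_k$ is $\cF_k$-measurable.

\emph{The drift.} Fix a pass starting at $a$, and condition on $\cF_a$ throughout. We have $e_1^\top H_k\nabla F^{S_k}(0)=e_1^\top(I+W_k)\xi^{S_k}$, which has mean zero for $k=a$. For $a<k<a+T$, we use $\E_a\xi^{S_k}=0$ and argue as in \eqref{eq:split}:
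\begin{align}\label{eq:Q}
\E_a[e_1^\top H_k\nabla F^{S_k}(0)]=o\,Q_k+(1-o)\,\E_a[e_1^\top W_k\xi^{Z_k}],\qquad Q_k=\E_a[e_1^\top W_k\xi^{U_{k-1}}].
\end{align}
By the computation in \eqref{eq:rest}, the terms with $Z_k$ contribute at most $4\sqrt{b/n}$ in absolute value to the average over the pass.

Let $\iota$ be a uniformly chosen element of $U_{k-1}$. It is rare with probability $1/L$, so
\begin{align}\label{eq:Q2}
Q_k=\E_a[e_1^\top W_k\zeta_\iota\mid\iota\text{ is rare}]-\E_a[e_1^\top W_ke_1].
\end{align}
In particular, $|Q_k|\le3\epsilon$ always. We claim that, for small $\alpha$,
\begin{align}\label{eq:claim}
Q_k\ge\epsilon^2/10\qquad\text{if }\|w_a\|\le\epsilon/4\text{ and }a+m+1\le k<a+T .
\end{align}

\emph{Proof of the claim.} By \eqref{eq:path}, $\|x_l\|\le\epsilon$ throughout the pass. A batch with no rare index then has gradient $-e_1+O(\epsilon)$. It produces a nonzero step with unit normal $e_2+O(\epsilon)$.

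The batch $S_{k-1}$ has no rare index with probability at least $1-b/L\ge1-\epsilon^2$. In that case \eqref{eq:W} gives $e_1^\top W_ke_1=O(\epsilon^3)$. The second term in \eqref{eq:Q2} is therefore $O(\epsilon^3)$.

Now condition on $\iota$ being rare, and write $\zeta=\zeta_\iota=(1,\pm\frac12)$. Every other position of the permutation is rare with probability at most $1/L$. So with probability at least $1-(m+1)\epsilon^2$, the batches $S_{k-1-m},\dots,S_{k-2}$ have no rare index and $\iota$ is the only rare index in $S_{k-1}$. On this event, \eqref{eq:W} gives $W_{k-1}=\epsilon e_2e_2^\top+O(\epsilon^2)$, and
\[
x_{k-1}+\xi^{S_{k-1}}=\frac Lb\big(\zeta+O(\epsilon^2)\big).
\]
The step of iteration $k-1$ is therefore parallel to $\zeta\pm\frac\epsilon2e_2+O(\epsilon^2)$. Its unit normal can be taken as $\nu=(1,\mp2)/\sqrt5+O(\epsilon)$. Orthogonality of $\nu$ to the step gives
\[
\nu^\top\zeta=\mp\tfrac\epsilon2\,e_2^\top\nu+O(\epsilon^2)=\epsilon/\sqrt5+O(\epsilon^2).
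\]
By \eqref{eq:W}, $W_k=(\chi\epsilon+O(\epsilon^2))\nu\nu^\top$, where $\chi=\frac45-\frac15$ if $m=1$, and $\chi=(1-\frac15)\cdot\frac45$ if $m\ge2$. In both cases $\chi\ge\frac35$, and
\[
e_1^\top W_k\zeta=\chi\epsilon^2/5+O(\epsilon^3).
\]
The complementary event contributes $O(\epsilon^3)$ to \eqref{eq:Q2}. Thus $Q_k\ge\frac3{25}\epsilon^2-O(\epsilon^3)$, which proves \eqref{eq:claim} for small $\epsilon$.

\emph{Conclusion.} We have $T\ge n/b\ge C_m/o^2$. If $\|w_a\|\le\epsilon/4$ and $C_m$ is large, the average of \eqref{eq:Q} over the pass is at least
\[
o\Big(\frac{T-m-1}T\cdot\frac{\epsilon^2}{10}-\frac{3m\epsilon}T\Big)-4\sqrt{\frac bn}\ \ge\ \theta:=\frac{o\epsilon^2}{20}.
\]
If $\|w_a\|>\epsilon/4$, the average is at least $-4\epsilon\ge\theta-20\|w_a\|$. So \eqref{eq:drift} holds with $C=20$. Lemma~\ref{lem:drift} with $\mu=1+\epsilon$ shows that $\cE$ is at least an absolute constant times $o^2\epsilon^4$. Since $\sigma^2/b\le4/\epsilon^2$, part (b) follows. \qed

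\subsection{Proof of Theorem \ref{thm:trap} (Necessity of a Batch Condition)}

We construct a small ball, far from $w^\star$, in which the bias cancels the mean gradient. Here the constants in $O(\cdot)$ may depend on $n,b,q,m$, but not on $\epsilon$, $\alpha$ or $k$.

\emph{The problem.} Let $z_1=n-1$ and $z_i=-1$ for $i>1$. Every batch is a proper subset, so $|z^{S_k}|\ge1/n$. By \eqref{eq:corr}, the sequence $\E[z^{S_k}z^{O_{k-1}}]$, $k\ge1$, has period $T$, and its average $\theta$ over a period is positive. For a small $\epsilon>0$, put
\[
r=\frac{\epsilon\theta}4,\qquad w^\star=-\frac6{\epsilon\theta}\,e_1,\qquad A_i=I+\epsilon z_i(e_1e_2^\top+e_2e_1^\top)\succ0 .
\]
Choose an even $C^2$ function $\varphi$ with $0\le\varphi''\le1$, $|\varphi'|\le2r$ and $\varphi(t)=t^2/2$ for $|t|\le r$. Choose a convex $C^2$ function $\psi$ with $\psi'=0$ on $(-\infty,-2]$ and $\psi'=1$ on $[-1,\infty)$. Define
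\[
\ell_i(w)=(\epsilon\theta e_1+z_ie_2)^\top w+\varphi(\|A_i^{1/2}w\|),\qquad
f_i(w)=\psi(\ell_i(w))+\frac{\epsilon^3}2\|w-w^\star\|^2 .
\]
Each $\ell_i$ is convex and $C^2$, with bounded gradient and Hessian. Assumptions A therefore hold with $\lambda=\epsilon^3$ and some $\Lambda\ge1$. Since $\|A_i^{1/2}e_1\|=1$, we have $\ell_i(w^\star)\le-6+2r\|w^\star\|=-3$. Hence $\nabla f_i(w^\star)=0$ for all $i$, and $\sigma=0$.

Let $\mathcal B=\{w:\|w\|\le r/2\}$. For small $\epsilon$ and $w\in\mathcal B$, we have $\|A_i^{1/2}w\|<r$ and $\ell_i(w)>-1$. On $\mathcal B$, therefore,
\begin{align}\label{eq:local}
\nabla f_i(w)=z_ie_2+\epsilon\theta e_1+w+O(\epsilon^2),\qquad\nabla^2f_i(w)=A_i+\epsilon^3I .
\end{align}

\emph{The iteration in the ball.} Let $w_0=0$, and suppose that $w_0,\dots,w_k\in\mathcal B$ for some $k\ge1$. By \eqref{eq:local}, all steps so far are nonzero, and all pairs satisfy $\|y-s\|=O(\epsilon)\|s\|$. For unit $s$, the update \eqref{eq:bfgs} is smooth near $(H,y)=(I,s)$ and returns $I$ at that point. Since $\gamma=1+O(\epsilon)$, it follows that $H_l=I+O(\epsilon)$ for $1\le l\le k$.

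As $H_0$ is a multiple of $I$, the step $s_k$ is parallel to $e_2+O(\epsilon)$, also when $k=1$. After rescaling the newest pair, we have
\[
s=e_2+O(\epsilon),\qquad y=s+\epsilon z^{O_{k-1}}e_1+O(\epsilon^2).
\]
The secant equation reads $(H_k-I)y=s-y$. It gives $(H_k-I)e_2=-\epsilon z^{O_{k-1}}e_1+O(\epsilon^2)$. Combining this with \eqref{eq:local}, we obtain
\[
H_kg_k^{S_k}=w_k+X_k+O(\epsilon^2),\qquad X_k=z^{S_k}e_2+\epsilon\,(\theta-z^{S_k}z^{O_{k-1}})\,e_1 .
\]
The same identity holds at each of the iterations $1,\dots,k$. For $\alpha<1$, therefore,
\begin{align}\label{eq:unroll}
w_{k+1}=(1-\alpha)^kw_1-\alpha\sum_{l=1}^k(1-\alpha)^{k-l}X_l+O(\epsilon^2).
\end{align}
We now fix $\epsilon$ so small that the remainder has norm at most $r/8$ and that $\mathcal B$ is at distance at least 1 from $w^\star$.

\emph{The exit time.} The vectors $X_l$ are bounded and depend only on the samples. Their means have period $T$ and sum to zero over a period. Summation by parts shows that the means contribute $O(\alpha)$ to \eqref{eq:unroll}. Also $\|w_1\|=O(\alpha)$. For small $\alpha$, these two contributions together have norm at most $r/8$.

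Within each residue class of $l$ modulo $2T$, the $X_l$ are independent. The squares of the weights $\alpha(1-\alpha)^{k-l}$ sum to at most $\alpha$. We apply Hoeffding's inequality to each class and each coordinate, and find $c'>0$, independent of $k$ and $\alpha$, such that
\[
\mathbb P\Big(\Big\|\alpha\sum_{l=1}^k(1-\alpha)^{k-l}(X_l-\E X_l)\Big\|>\frac r8\Big)\le8Te^{-c'/\alpha}.
\]
Let $c=c'/3$. For small $\alpha$, a union bound shows that with probability at least $1-e^{-c/\alpha}$, none of these events occurs for $k\le e^{c/\alpha}$. In that case, \eqref{eq:unroll} and induction on $k$ give $w_k\in\mathcal B$ for all $k\le e^{c/\alpha}$. \qed

\end{document}
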